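\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bF}{{\bar F}}
\newcommand{\hS}{{\hat\Sigma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Subset Selection beyond the Smallest Eigenvalue:\\
Approximation Algorithms for Near-Singular Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider choosing $k$ out of $n$ random variables to predict a target by linear regression. The spectral guarantees for greedy selection vanish as soon as a few variables are nearly collinear. We show that the size of the small eigenvalues need not affect the quality of the selection. Their number governs the running time instead.

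Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the covariance matrix. For all fixed $j$ and $\eps$, we select $k$ variables in polynomial time whose $R^2$ and mean square error are both within a factor $(1-\eps)\min\{1,\lambda_{j+1}\}$ of optimal. Nothing is assumed about the target or the other eigenvalues. With $(1+\eps)k+O(1/\eps)$ variables, the time drops to $(1/\eps)^{O(j+1)}$ times a polynomial, so that logarithmically many near-dependencies can be tolerated. Under exponential time hypotheses, both running times have the optimal dependence on $j$. The results extend to unknown Gaussian covariances, given $\poly(k,j)\log n$ samples. Our main tool is a container theorem for the sparse vectors that lie near a low-dimensional subspace.
\end{abstract}

\section{Introduction}

In the \emph{Subset Selection} problem, one is given the covariances among observation variables $X_1,\dots,X_n$ and a target $Z$. The task is to find $k$ of the $X_i$ whose linear regression explains the largest fraction $R^2$ of the variance of $Z$. This is the basic form of both feature selection and sparse approximation. It is NP-hard \cite{natarajan}, and it remains hard if one may use many more than $k$ variables \cite{fkt}.

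Das and Kempe \cite{dk} proved that Forward Regression attains a $1-e^{-\gamma}$ fraction of the optimal $R^2$, where the submodularity ratio $\gamma$ is at least the smallest $2k$-sparse eigenvalue of the covariance matrix $C$. Their main concern was with nearly singular $C$, as found in both of their real data sets. Their theorem covers such matrices when the target happens to be well aligned. Their appendix considers matrices with only a constant number of small eigenvalues, and obtains a bound provided that the corresponding eigenspace is far from all sparse vectors.

For Forward Regression, some such proviso is necessary. Let $k\ge2$, let $Z,Y_0,\dots,Y_k$ be independent with unit variance, and consider the variables
\[
Y_0,\qquad \sqrt{1-\eta^2}\,Y_0+\eta Z,\qquad \sqrt{1-4\eta^2}\,Y_i+2\eta Z\quad(1\le i\le k).
\]
The first two determine $Z$. For small $\eta$, Forward Regression takes the other $k$ and gets $R^2=O(k\eta^2)$. Yet only one eigenvalue is small: $\lambda_2\to1$ as $\eta\to0$. This example is easy to repair by hand. In general, however, near-dependencies can overlap, involve as many as $k$ variables, and have coefficients on many different scales.

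We ask whether near-singularity makes the problem itself hard, and we find that the answer depends on the \emph{number} $j$ of near-dependencies. The smallest eigenvalue can be replaced by $\lambda_{j+1}$, for every target, at a cost in time that depends on $j$.

The starting point is that the optimal coefficient vector lies near a known subspace $W$ of dimension at most $j+1$. Given its component in $W$, a convex relaxation would finish the job. One cannot guess this component from a net, because its length is not bounded in terms of $k$, $j$ and $\lambda_{j+1}$. However, the values of the large coefficients are not needed. It suffices to find a set that contains their positions and very little else. We call such a set a \emph{container}, and show that a single distribution produces one with good probability for every sparse vector near $W$.

Our contributions are the following.
\begin{enumerate}
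\item We prove a container theorem (Section \ref{sec:containers}). For a subspace of dimension $d$, a container with at most $r$ wrong indices is found with probability $\Omega((r+1)/k)^d$. This does not depend on $n$ or on any condition number.

\item We select at most $k$ variables with ratio $(1-\eps)\min\{1,\lambda_{j+1}\}$, deterministically and in time $n^{O(j+1/\eps^2)}$ times a polynomial (Section \ref{sec:exact}). The ratio holds for $R^2/(1-R^2)$, and hence for both $R^2$ and the mean square error.

\item With $r+O(1/\eps)$ spare variables, we obtain the same ratio in time $(k/(\eps(r+1)))^{O(j+1)}$ times a polynomial (Section \ref{sec:spare}). About $k/\lambda_{j+1}$ variables suffice for ratio $1-\eps$. Both algorithms also work from far fewer than $n$ samples (Section \ref{sec:samples}).

\item We prove matching lower bounds (Section \ref{sec:lower}). With exactly $k$ variables, polynomial time can handle $O(1)$ near-dependencies and no more. With $(1+\eps)k$ variables and $\eps$ small, it can handle $O(\log n)$ and no more.
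\end{enumerate}

\subsection{Related Work}

The analysis of \cite{dk} has been extended to restricted strongly convex losses \cite{ekdn} and to matroid constraints \cite{tw}. Axiotis and Sviridenko \cite{as} match the best $k$-subset using a number of variables that is linear in a restricted condition number. Lin, Mirrokni and Woodruff \cite{lmw} show that no smaller power suffices, under a form of the Small-Set Expansion Hypothesis. The spectral guarantees in this line of work are all destroyed by one sparse near-dependency.

Two lines of work allow a few small eigenvalues, and they are the closest to ours. Gao and Li \cite{gl} solve cardinality-constrained quadratic programs exactly in time $n^{O(j)}$, by enumerating cells of an arrangement, if the $n-j$ largest eigenvalues are all \emph{equal}. We also enumerate cells in Section \ref{sec:exact}, but need only a lower bound on these eigenvalues. Kelner, Koehler, Meka and Rohatgi \cite{kkmr23,kkmr24} study Gaussian designs with $j$ outlying eigenvalues. The later paper learns a $k$-sparse linear model from $O((k^4\lambda_{n-j}/\lambda_{j+1}+k^2j)\log n)$ samples, in time polynomial in $j$. It assumes that the model is correct, and it does not restrict the output to about $k$ variables. Section \ref{sec:lower} shows that with this restriction, the time must be exponential in $j$. In a different direction, arbitrary designs are tractable when the support is random \cite{cms}.

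Several of our tools are borrowed. Paying time exponential in the number of bad eigenvalues is familiar from quadratic programming \cite{vavasis} and graph partitioning \cite{abs,gs}. Our convex program is a perspective relaxation \cite{fg,pwe}, and its rounding follows the ideas of \cite{ageev,bansal}. For vectors lying exactly in a subspace, containers can be obtained by setting random coordinates to zero, in the spirit of Berman and Karpinski \cite{bk}. For vectors near a subspace, we combine a Gaussian change of measure with the leverage bound of Cohen et al.~\cite{clmmps} and a determinantal version of the Clarkson--Shor argument \cite{cs}. To our knowledge, the resulting theorem is new.

\section{Preliminaries}

All random variables have mean $0$. The target $Z$ has variance $1$, and each $X_i$ has variance at most $1$. (Scaling the variances up to $1$ can only increase the eigenvalues.) Let $C$ be the covariance matrix of the $X_i$, which may be singular, and let $b_i=\mathrm{Cov}(X_i,Z)$. The mean square error of a coefficient vector $x$ is
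\[
Q(x)=1-2b^Tx+x^TCx .
\]
For a set $S$, let $Q(S)$ be the minimum of $Q(x)$ over vectors supported in $S$, and let $R^2_{Z,S}=1-Q(S)$.

\begin{definition}[Subset Selection]
Given $C$, $b$ and $k$, find a set $S$ of size at most $k$ that maximizes $R^2_{Z,S}$. The optimal value is denoted by $\OPT$.
\end{definition}

We measure a set by the ratio of explained to unexplained variance,
\[
\Phi(S)=\frac{R^2_{Z,S}}{1-R^2_{Z,S}}\in[0,\infty],\qquad \Phi^*=\frac{\OPT}{1-\OPT}.
\]
If $\Phi(S)\ge\gamma\Phi^*$ with $0<\gamma\le1$, then both $R^2_{Z,S}\ge\gamma\cdot\OPT$ and $Q(S)\le(1-\OPT)/\gamma$.

Norms are Euclidean unless marked otherwise. For an index set $F$, we write $\bF$ for its complement, $x_F$ for the restriction of a vector, and $W_F=\{x_F:x\in W\}$ for the restriction of a subspace. The principal submatrix of $C$ on $F$ is $C_F$, the projector onto $W$ is $P_W$, and $x\circ y$ is the entrywise product. The letter $c$ denotes positive constants.

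The input is rational and has length $L$. Fix an integer $B=\poly(L)$ such that $[2^{-B},2^B]$ contains $n$ and all nonzero values among the $R^2_{Z,S}$, the $Q(S)$, the $\lambda_i$, and the norms of the minimum-norm regression coefficients for all $S$. As is customary, we describe eigenvector computations, sampling and convex programming in exact arithmetic. Polynomially many bits make their errors negligible on this scale.

We fix $j<n$ with $\lambda_{j+1}>0$ and assume $\OPT>0$. Let $\beta$ be a coefficient vector of the regression on all $n$ variables, so that $C\beta=b$ and $\beta^TC\beta\le1$. Let $W$ be the span of $\beta$ and the eigenvectors for $\lambda_1,\dots,\lambda_j$. Then $\dim W\le j+1$, and\footnote{One can take $W$ rational by keeping the kernel of $C$ exactly and rounding the other eigenvectors. This decreases the constant in (\ref{eq:W}) by an exponentially small fraction.}
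\begin{equation}\label{eq:W}
x^TCx\ge\lambda_{j+1}\dist(x,W)^2\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:near}
The coefficient vector $\alpha$ of an optimal set satisfies $\dist(\alpha,W)^2\le\OPT(1-\OPT)/\lambda_{j+1}$.
\end{lemma}
\begin{proof}
Write $\omega=\OPT=b^T\alpha=\alpha^TC\alpha$. The vector $x=\alpha-\omega\beta$ has the same distance from $W$ as $\alpha$, and $x^TCx=\omega-2\omega^2+\omega^2\beta^TC\beta\le\omega(1-\omega)$. Now apply (\ref{eq:W}).
\end{proof}

\subsection{Containers}\label{sec:containers}

In this subsection, $W\subseteq\R^n$ can be any subspace of dimension $d\ge1$. Let $U$ be an $n\times d$ matrix whose columns are an orthonormal basis of $W$, and let $u_1,\dots,u_n\in\R^d$ be its rows.

\begin{definition}[Container]
A set $F$ is an \emph{$(r,\rho)$-container} for a vector $x$ if $|F\setminus\supp x|\le r$ and $\|x_\bF\|\le\rho$.
\end{definition}

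For integers $0\le r<k$, put
\[
\Delta=\frac{k}{r+1},\qquad p=\frac{64d}{r+1},\qquad q=\frac dk .
\]
Our sampler has one more parameter $\delta>0$, which keeps a matrix invertible and can be exponentially small.

\begin{definition}[Container Sampling]\label{def:sampler}
Draw independent Poisson variables $G_1,\dots,G_n$ of mean $q$, and let
\[
M=p\delta I+\sum_iG_iu_iu_i^T .
\]
Draw $Y\in\mathbb{C}^d$ from the complex Gaussian density $\varphi_M(y)=\pi^{-d}\det(M)e^{-y^*My}$. Output the set $F(Y)=\{i:|u_i^TY|>1\}$.
\end{definition}

Informally, $UY$ is a random vector in the span of $W$ that is forced to be small on a random set of coordinates. The output consists of the coordinates on which it is large anyway.

\begin{theorem}\label{thm:container}
Let $x$ be $k$-sparse, and let $\sigma>0$ satisfy $\sigma^2\ge\dist(x,W)^2+\delta\|x\|^2$. Container Sampling outputs an $(r,17\sqrt\Delta\,\sigma)$-container for $x$ with probability at least $(c\Delta)^{-d}$, for an absolute constant $c$.
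\end{theorem}

We first prove three lemmas. Let $S=\supp x$. The \emph{clean experiment at rate $t$} is Definition \ref{def:sampler} with $G_i=0$ for $i\in S$, and with $G_i$ of mean $t$ for $i\notin S$. The term $p\delta I$ is unchanged. Let $\nu_t$ be the law of $Y$ in this experiment. We would like to use the rate $p$, but a sample that dense is unlikely to miss $S$. The first lemma shows that the lower rate $q$ can imitate it.

\begin{lemma}\label{lem:thin}
For every measurable set $\mathcal Y$, we have $\nu_q(\mathcal Y)\ge(q/p)^d\,\nu_p(\mathcal Y)$.
\end{lemma}
\begin{proof}
Draw $M$ at rate $p$. Write it as a sum of rank-one terms: $d$ terms for $p\delta I$, and $G_i$ copies of each $u_iu_i^T$. Keep the first $d$ terms, and keep each copy independently with probability $q/p$. The resulting matrix $M'\preceq M$ is distributed as at rate $q$.

By the Cauchy--Binet formula, $\det M$ is a sum of nonnegative contributions, one for each set of $d$ terms. Each such set survives with probability at least $(q/p)^d$. Hence $\E[\det M'\mid G]\ge(q/p)^d\det M$. Since $e^{-y^*M'y}\ge e^{-y^*My}$, we get $\E[\varphi_{M'}(y)\mid G]\ge(q/p)^d\varphi_M(y)$ for every $y$. Average over $G$ and integrate over $\mathcal Y$.
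\end{proof}

The other two lemmas bound the two kinds of mistakes that a container can make.

\begin{lemma}\label{lem:false}
In the clean experiment at rate $p$, the expected number of $i\notin S$ with $|u_i^TY|>1/2$ is at most $4d/p$.
\end{lemma}
\begin{proof}
Let $h_i=u_i^TM^{-1}u_i$. Then $\sum_iG_ih_i=\tr(M^{-1}(M-p\delta I))\le d$. Increasing $G_i$ by one turns $h_i$ into $h_i/(1+h_i)$. The Poisson identity $\E[G_i\psi(G_i)]=p\,\E[\psi(G_i+1)]$ therefore gives
\[
\sum_{i\notin S}\E\,\frac{h_i}{1+h_i}\le\frac dp .
\]
Given $G$, the variable $|u_i^TY|^2$ is exponential with mean $h_i$. It exceeds $1/4$ with probability $e^{-1/(4h_i)}\le4h_i/(1+4h_i)\le4h_i/(1+h_i)$.
\end{proof}

\begin{lemma}\label{lem:miss}
Let $\xi$ be a circularly symmetric complex Gaussian of any variance $h\ge0$. For every real $t$, we have $t^2\Pr[\,|t+\xi|\le1\,]\le4$.
\end{lemma}
\begin{proof}
We may assume $|t|>2$ and $h>0$. The event is a disc of area $\pi$, on which $|\xi|\ge|t|/2$. The density there is at most $(\pi h)^{-1}e^{-t^2/(4h)}$. So the left side is at most $(t^2/h)e^{-t^2/(4h)}\le4/e$.
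\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:container}]
Write $x=Uy+e$ with $e\perp W$. Then $\|e\|^2+\delta\|y\|^2\le\sigma^2$, and $u_i^Ty=-e_i$ for $i\notin S$. Let $\mu=\theta y$, where $\theta^2=(r+1)/(8\sigma^2)$. Let $\mathcal Y$ be the set of all $Y$ for which $F(Y)$ is a container as claimed.

Run the clean experiment at rate $p$, call its Gaussian vector $g$, and put $F=F(\mu+g)$. Consider four events.
\begin{enumerate}
\item[(i)] Fewer than $(r+1)/2$ indices $i\notin S$ have $|u_i^Tg|>1/2$. By Lemma \ref{lem:false}, the expected number is at most $(r+1)/16$.
\item[(ii)] $\sum_{i\in S\setminus F}(u_i^T\mu)^2\le32k$. By Lemma \ref{lem:miss}, the expectation of this sum is at most $4k$.
\item[(iii)] $\mu^TM\mu\le64d$. Its expectation is $\theta^2p(\delta\|y\|^2+\|e_{\bar S}\|^2)\le\theta^2p\sigma^2=8d$.
\item[(iv)] $\mathrm{Re}(\mu^TMg)\le0$.
\end{enumerate}
By Markov's inequality, each of the first three fails with probability at most $1/8$. The last holds with probability at least $1/2$ by symmetry. So all four hold with probability at least $1/8$.

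Suppose that they do. Every $i\in F\setminus S$ has $|\theta e_i|>1/2$ or $|u_i^Tg|>1/2$. There are at most $4\theta^2\|e\|^2\le(r+1)/2$ indices of the first kind, so (i) gives $|F\setminus S|<r+1$. By (ii),
\[
\|x_\bF\|\le\|(Uy)_{S\setminus F}\|+\|e\|\le\sqrt{32k}/\theta+\sigma\le17\sqrt\Delta\,\sigma .
\]
Thus $\mu+g\in\mathcal Y$. Moreover, (iii) and (iv) give $\varphi_M(\mu+g)\ge e^{-64d}\varphi_M(g)$.

For fixed $G$, let $\mathcal E_G$ be the set of $g$ for which all four events hold. Then
\[
\nu_p(\mathcal Y)\ge\E_G\int_{\mathcal E_G}\varphi_M(\mu+g)\,dg\ge e^{-64d}\,\E_G\int_{\mathcal E_G}\varphi_M(g)\,dg\ge\tfrac18e^{-64d}.
\]
The actual sampler has $G_i=0$ for all $i\in S$ with probability $e^{-q|S|}\ge e^{-d}$. Conditioned on this, $Y$ has law $\nu_q$. By Lemma \ref{lem:thin}, the success probability is at least $\frac18e^{-65d}(64\Delta)^{-d}$.
\end{proof}

\section{Algorithms Analysis}\label{sec:alg}

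Both of our algorithms list candidate containers, complete each one by a convex program, and return the best set found. We allow a budget $m$ with $k\le m\le n$, while still comparing with the best $k$ variables. Throughout this section, $0<\eps\le1/13$, and
\[
\lambda=\min\{\lambda_{j+1},k/m\},\qquad a=(1+\eps)k/m,\qquad \delta=2^{-4B}.
\]
The next lemma reduces our task to an additive comparison with one sparse vector. Call $\sigma$ a \emph{scale} if $\sigma^2=2^i$ for an integer $|i|\le cB$, where $c$ is a large enough constant.

\begin{lemma}\label{lem:target}
There are a $k$-sparse vector $x$ and a scale $\sigma$ with $\sigma^2\ge\dist(x,W)^2+\delta\|x\|^2$, such that every set $T$ with
\begin{equation}\label{eq:goal}
Q(T)\le Q(x)+(a-\lambda)\dist(x,W)^2+3\eps a\sigma^2
\end{equation}
satisfies $\Phi(T)\ge(1-13\eps)\min\{1,\lambda_{j+1}m/k\}\cdot\Phi^*$.
\end{lemma}
\begin{proof}
Let $\omega=\OPT$, and let $\alpha$ be an optimal coefficient vector with $\|\alpha\|\le2^B$. If $\omega=1$, take $x=\alpha$ and $\sigma^2=2^{-2B}$. Then $x\in W$ by Lemma \ref{lem:near}, and (\ref{eq:goal}) gives $Q(T)<2^{-B}$. Hence $Q(T)=0$.

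Otherwise, define
\[
1+\Gamma=\frac{(1+12\eps)a}{\lambda},\qquad \tau=\frac1{1+\Gamma(1-\omega)},\qquad x=\tau\alpha,\qquad s=\frac{\tau^2\omega(1-\omega)}\lambda .
\]
We have $\dist(x,W)^2\le s$ by Lemma \ref{lem:near}, and $\delta\|x\|^2\le\tau^22^{-2B}\le s$. Choose a scale with $2s\le\sigma^2\le4s$. The last two terms of (\ref{eq:goal}) then add up to at most $\Gamma\lambda s$, so
\[
R^2_{Z,T}\ge2\tau\omega-\tau^2\omega-\Gamma\tau^2\omega(1-\omega)=\tau\omega .
\]
Therefore $\Phi(T)\ge\tau\omega/(1-\tau\omega)=\Phi^*/(1+\Gamma)\ge(1-13\eps)(\lambda m/k)\Phi^*$.
\end{proof}

\subsection{Relaxation and Rounding}

The completion step takes a set $F$, a vector $v\in W_\bF$, an integer $0\le k'\le k$, and a bound $\Lambda\in(0,\infty]$. Let $D(w)=\dist(w_\bF,W_\bF)^2$. This is a quadratic form with $D(w)\le\dist(w,W)^2$, so $Q-\lambda D$ is convex by (\ref{eq:W}).

\begin{definition}[Relaxation]
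Minimize the convex function
\[
J(w,z)=Q(w)-\lambda D(w)+a\Big(\sum_{i\notin F}\frac{w_i^2}{z_i}-2v^Tw_\bF+\|v\|^2\Big)
\]
over $w\in\R^n$ and $z\in[0,1]^\bF$, subject to $\sum_iz_i\le k'$ and $|w_i|\le\Lambda z_i$ for $i\notin F$. If $z_i=0$, then $w_i$ must be $0$, and $w_i^2/z_i$ is read as $0$.
\end{definition}

\begin{lemma}\label{lem:complete}
From $F,v,k',\Lambda$, one can compute in polynomial time sets $T,T'\supseteq F$ with
\[
|T\setminus F|\le\lceil k'm/k\rceil+1/\eps,\qquad |T'\setminus F|\le\lceil k'm/k\rceil
\]
and the following property. Let $x$ have at most $k'$ nonzero entries outside $F$, each of absolute value at most $\Lambda$. Then
\[
Q(T)\le Q(x)+(a-\lambda)\dist(x,W)^2+a\|P_{W_\bF}x_\bF-v\|^2,
\]
and $Q(T')$ obeys the same bound with the additional term $\Lambda^2/(2\eps)$.
\end{lemma}

The proof rounds the relaxation with the following lemma.

\begin{lemma}\label{lem:round}
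Fix $w\in\R^n$ and $0<\eta\le1$, and let
\[
\Psi_\eta(z)=Q(w\circ z)+(1+\eta)\sum_iz_i(1-z_i)w_i^2 .
\]
Any $z\in[0,1]^n$ can be changed in polynomial time to have at most $\lceil1/\eta\rceil$ fractional entries, without increasing $\Psi_\eta$ and without changing its sum or its integral entries.
\end{lemma}
\begin{proof}
Suppose that $z$ has $N\ge\lceil1/\eta\rceil+1$ fractional entries. The vectors $g$ that are supported on these entries and sum to zero form a space of dimension $N-1$. We claim that some such $g\ne0$ has
\[
(w\circ g)^TC(w\circ g)\le(1+\eta)\|w\circ g\|^2 .
\]
This is clear if $w\circ g=0$ for some $g\neq0$. Otherwise the vectors $w\circ g$ form a space of dimension $N-1$, on which the form $C$ has trace at most $N$. One of them therefore has Rayleigh quotient at most $N/(N-1)\le1+\eta$.

So $\Psi_\eta$ is concave along the line through $z$ in direction $g$. Move to the better of the two points at which this line leaves the cube. One more entry becomes integral, and we repeat.
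\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Since $\|w_\bF-v\|^2=D(w)+\|P_{W_\bF}w_\bF-v\|^2$, we have
\begin{equation}\label{eq:J}
J(w,z)=Q(w)+a\sum_{i\notin F}w_i^2\Big(\frac1{z_i}-1\Big)+(a-\lambda)D(w)+a\|P_{W_\bF}w_\bF-v\|^2 .
\end{equation}
The vector $x$, together with the indicator of $\supp x\setminus F$, is feasible. By (\ref{eq:J}), the optimal value $J^*$ is thus at most the bound claimed for $Q(T)$.

Let $(w,z)$ be optimal. Set $\tilde z_i=1$ for $i\in F$, and $\tilde z_i=mz_i/(k+(m-k)z_i)$ for $i\notin F$. Outside $F$,
\[
z_i\le\tilde z_i\le\min\Big\{1,\frac mkz_i\Big\},\qquad \frac1{\tilde z_i}-1=\frac km\Big(\frac1{z_i}-1\Big).
\]
Let $\tilde w_i=w_i/\tilde z_i$, with $0/0=0$, and define $\Psi_\eta$ using $\tilde w$. Then $\Psi_\eps(\tilde z)$ equals the first two terms of (\ref{eq:J}). The other two are nonnegative, so $\Psi_\eps(\tilde z)\le J^*$.

Apply Lemma \ref{lem:round} with $\eta=\eps$ to get $z'$, and let $T=\supp z'$. Then $Q(T)\le\Psi_\eps(z')\le J^*$. The entries of $z'$ outside $F$ sum to at most $K=\lceil k'm/k\rceil$. If any of them is fractional, at most $K-1$ of them equal $1$. Hence $|T\setminus F|\le K-1+\lceil1/\eps\rceil$.

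Since $|\tilde w_i|\le\Lambda$ outside $F$, we have $\Psi_1(z')\le\Psi_\eps(z')+\lceil1/\eps\rceil\Lambda^2/4\le J^*+\Lambda^2/(2\eps)$. A second application of Lemma \ref{lem:round}, with $\eta=1$, leaves at most one fractional entry and yields $T'$.
\end{proof}

We will take $v$ from a net. Let $\mathcal N(F,\rho,\sigma)\subseteq W_\bF$ be a set that comes within distance $\sqrt\eps\,\sigma$ of every vector of $W_\bF$ of norm at most $\rho$. A cubic grid gives one with $(c+c\rho/(\sqrt\eps\,\sigma))^{j+1}$ points.

\subsection{Selecting $k$ Variables}\label{sec:exact}

With no spare variables, we take $m=k$ and list the containers by geometric enumeration. Let $\mathcal H$ be the family of all sets $\{i:|u_i^Ty|>1\}$ with $y\in\R^d$, where $d=\dim W$. Such a set is constant on each face of an arrangement of $2n$ hyperplanes in $\R^d$. So $\mathcal H$ has $n^{O(d)}$ members and can be listed in time $n^{O(d)}\poly(L)$.

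\begin{definition}[Enumerative Selection]
Consider every $F$ with $|F|\le k$ that differs from a member of $\mathcal H$ in at most $1/\eps^2$ indices. For every scale $\sigma$ and every $v\in\mathcal N(F,2\eps\sigma\sqrt k,\sigma)$, compute the set $T'$ of Lemma \ref{lem:complete} with $k'=k-|F|$ and $\Lambda=2\eps\sigma$. Output the best of these sets.
\end{definition}

\begin{theorem}\label{thm:exact}
Enumerative Selection runs in time $n^{O(j+1/\eps^2)}\poly(L)$. It outputs a set $T$ with $|T|\le k$ and
\[
\Phi(T)\ge(1-13\eps)\min\{1,\lambda_{j+1}\}\cdot\Phi^* .
\]
\end{theorem}
\begin{proof}
The bounds on time and size follow from the definition. Take $x$ and $\sigma$ from Lemma \ref{lem:target}, let $S=\supp x$, and write $x=Uy+e$ with $\|e\|\le\sigma$. Define
\[
H=\{i:|u_i^Ty|>\eps\sigma\},\qquad E=\{i:|e_i|>\eps\sigma\},\qquad F=(H\cup E)\cap S .
\]
Then $H\in\mathcal H$ and $|E|\le1/\eps^2$. Outside $S$ we have $u_i^Ty=-e_i$, so $H\setminus S\subseteq E$. Thus $F$ and $H$ differ only within $E$, and the algorithm considers $F$.

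As $F\subseteq S$, the vector $x_\bF$ has at most $k-|F|$ nonzero entries. Each has absolute value at most $2\eps\sigma$. Hence some $v$ in the net has $\|P_{W_\bF}x_\bF-v\|^2\le\eps\sigma^2$. Also $\Lambda^2/(2\eps)=2\eps\sigma^2\le2\eps a\sigma^2$. Lemma \ref{lem:complete} now gives (\ref{eq:goal}).
\end{proof}

\subsection{Selecting with Spare Variables}\label{sec:spare}

The container theorem removes $j$ from the exponent of $n$. Fix $0\le r<k$, and recall that $\Delta=k/(r+1)$.

\begin{definition}[Sampled Selection]
Draw $\lceil5(c\Delta)^{j+1}\rceil$ sets $F$ by Container Sampling, with $c$ as in Theorem \ref{thm:container}. For each $F$, every scale $\sigma$, every $v\in\mathcal N(F,17\sqrt\Delta\,\sigma,\sigma)$ and every $k'\le k$, compute the set $T$ of Lemma \ref{lem:complete} with $\Lambda=\infty$. Output the best one that has size at most $m+r+1/\eps$.
\end{definition}

\begin{theorem}\label{thm:spare}
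Sampled Selection runs in time $O(\Delta^3/\eps)^{(j+1)/2}\poly(L)$. With probability at least $0.99$, it outputs a set $T$ with $|T|\le m+r+1/\eps$ and
\[
\Phi(T)\ge(1-13\eps)\min\Big\{1,\frac{m}{k}\lambda_{j+1}\Big\}\cdot\Phi^* .
\]
\end{theorem}
\begin{proof}
There are $O(\Delta)^{j+1}$ samples, each with $O(\Delta/\eps)^{(j+1)/2}$ net points per scale. Take $x$ and $\sigma$ from Lemma \ref{lem:target}. By Theorem \ref{thm:container}, with probability at least $1-e^{-5}$, some sample $F$ is an $(r,17\sqrt\Delta\,\sigma)$-container for $x$. Let $k'=|\supp x\setminus F|$, and let $v$ be the net point closest to $P_{W_\bF}x_\bF$. By Lemma \ref{lem:complete}, the resulting set satisfies (\ref{eq:goal}). Its size is at most $r+(k-k')+\lceil k'm/k\rceil+1/\eps\le m+r+1/\eps$.
\end{proof}

For $r=\lfloor\eps k\rfloor$, the running time is $O(1/\eps)^{2j+2}\poly(L)$. For fixed $\eps$, this is polynomial whenever $j=O(\log n)$. The term $1/\eps$ in the size can then be absorbed into $\eps k$, because instances with $k<1/\eps^2$ can be solved by exhaustive search.

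A special case is least trimmed squares regression \cite{mount}. Given $A\in\R^{n\times j}$ and $y\in\R^n$, the cost of discarding a set $S$ of observations is $\min_\theta\|(y-A\theta)_{\bar S}\|^2$.

\begin{corollary}
In randomized time $O(1/\eps)^{2j+2}\poly(L)$, one can discard at most $(1+\eps)k+1/\eps$ observations at a cost within a factor $1+O(\eps)$ of the least cost of discarding $k$.
\end{corollary}
\begin{proof}
Let $\Pi$ project onto the orthogonal complement of the columns of $A$. We may assume $\Pi y\ne0$. Take $C=\Pi$ and $b=\Pi y/\|\Pi y\|$. Then $\lambda_{j+1}=1$, and the cost of $S$ is $\|\Pi y\|^2Q(S)$.
\end{proof}

\section{Selection from Few Samples}\label{sec:samples}

An empirical covariance matrix built from far fewer than $n$ samples has almost $n$ zero eigenvalues, so Section \ref{sec:alg} says little about it. We show how to replace it by a matrix that has few small eigenvalues and is accurate, in relative terms, on all sparse vectors.

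\begin{theorem}\label{thm:samples}
Let $X_1,\dots,X_n,Z$ be jointly Gaussian with unit variances and otherwise unknown covariances. Suppose that $\lambda_{j+1}\ge\lambda_*$ for given $j$ and $\lambda_*\in(0,1]$. Fix the parameters of Theorem \ref{thm:exact} or Theorem \ref{thm:spare}, let $s-1$ be the allowed output size, and let $0<\zeta<1/2$. From $O(s^4(j+1)\log n/(\lambda_*\zeta)^2)$ samples one can compute, with probability at least $0.9$, a set $T$ of the allowed size with
\[
1+\Phi(T)\ge(1-2\zeta)(1+\gamma\Phi^*),\qquad \gamma=(1-14\eps)\min\{1,\lambda_*m/k\}.
\]
Here $\Phi$ and $\Phi^*$ refer to the true covariances. The running time is that of the respective theorem, with $j$ replaced by $(j+1)/\eps$.
\end{theorem}

Let $\Sigma$ be the covariance matrix of all $n+1$ variables, and put $d=j+1$. By interlacing, $\Sigma$ has at most $d$ eigenvalues below $\lambda_*$. Say that a matrix $A$ \emph{agrees with $\hS$ on $T$} if $(1-\eta)\hS_T\preceq A_T\preceq(1+\eta)\hS_T$, where $\eta=\zeta\lambda_*/(518s)$. The next lemma combines the peeling idea of \cite{kkmr23} with the convex relaxation of projectors used in sparse PCA \cite{vclr}.

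\begin{lemma}\label{lem:surrogate}
Suppose that $\Sigma$ agrees with $\hS\succeq0$ on all sets of size at most $4s^2d+2$. From $\hS$, one can compute in polynomial time a matrix $A\succeq0$ with unit diagonal, such that
\begin{enumerate}
\item $A$ has at most $d/\eps$ eigenvalues below $(1-\eps)\lambda_*$, and
\item $|x^T(A-\Sigma)x|\le\zeta\,x^T\Sigma x$ for all $s$-sparse $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|F|\le4s^2d$, consider the following semidefinite program. Find $A$ with unit diagonal and $P$ such that
\[
0\preceq P\preceq I,\qquad \tr P\le d,\qquad A\succeq\lambda_*(I-P),
\]
and such that $A$ agrees with $\hS$ on $F\cup\{i,l\}$ for all $i,l$. It is feasible with $A=\Sigma$. Every solution has the first property, since $P$ has at most $d/\eps$ eigenvalues above $\eps$.

Write $\|x\|_\hS^2=x^T\hS x$. If $f$ and $g$ are supported in one set $F\cup\{i,l\}$, then $|f^T(A-\hS)g|\le\eta\|f\|_\hS\|g\|_\hS$. Split an $s$-sparse $x$ into its part on $F$ and its single coordinates outside $F$. As $\hS_{ii}\le2$, we get
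\begin{equation}\label{eq:err}
|x^T(A-\hS)x|\le\eta\big(\|x\|_\hS+2\sqrt2\,\|x_\bF\|_1\big)^2\le2\eta\|x\|_\hS^2+16\eta s\|x_\bF\|^2 .
\end{equation}

Start with $F=\emptyset$, and repeat the following $s$ times. Solve the program. Let $V$ be spanned by the eigenvectors of $P$ with eigenvalue above $1/2$, so that $\dim V\le2d$ and $A\succeq\frac{\lambda_*}2(I-P_V)$. Let $\Pi$ be the projector onto $V_\bF$, and add to $F$ all $i$ with $\Pi_{ii}\ge1/(2s)$. Each round adds at most $4sd$ indices.

Fix an $s$-sparse $x$, and suppose that some round adds no index of $\supp x$. In that round, the submatrix of $\Pi$ on $\supp x\setminus F$ has trace at most $1/2$. Hence $\dist(x,V)^2\ge\|x_\bF\|^2-\|\Pi x_\bF\|^2\ge\|x_\bF\|^2/2$. Together with (\ref{eq:err}), this gives
\[
\frac{\lambda_*}4\|x_\bF\|^2\le x^TAx\le2\|x\|_\hS^2+\frac{\lambda_*}8\|x_\bF\|^2 .
\]
Thus $\|x_\bF\|^2\le16\|x\|_\hS^2/\lambda_*$, and this remains true as $F$ grows. If instead every round adds an index of $\supp x$, then $x_\bF=0$ at the end, and the same bound holds.

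Solve the program once more for the final $F$. By (\ref{eq:err}) and the hypothesis on $\Sigma$,
\[
|x^T(A-\Sigma)x|\le\eta(3+256s/\lambda_*)\|x\|_\hS^2\le\tfrac\zeta2\|x\|_\hS^2\le\zeta\,x^T\Sigma x . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
Let $\hS$ be the empirical covariance matrix of $N$ samples. For a fixed set $T$ and $N\ge c(|T|+t)/\eta^2$, the matrix $\Sigma$ agrees with $\hS$ on $T$ except with probability $2e^{-t}$ \cite[Section 4.6]{vershynin}. By a union bound, $N=O(s^2d\log n/\eta^2)$ gives the hypothesis of Lemma \ref{lem:surrogate} with probability $0.99$.

Run the selection algorithm on the instance defined by $A$, with $\lfloor d/\eps\rfloor$ in place of $j$. (If this is at least $n$, use exhaustive search.) Let $\tilde Q$ denote the mean square error under $A$, and let $S^*$ be optimal for $\Sigma$. Since $1+\Phi=1/Q$, the output satisfies $1/\tilde Q(T)\ge1-\gamma+\gamma/\tilde Q(S^*)$. By the lemma, $(1-\zeta)Q\le\tilde Q\le(1+\zeta)Q$ on all sets of size at most $s-1$. Therefore $1/Q(T)\ge\frac{1-\zeta}{1+\zeta}(1-\gamma+\gamma/Q(S^*))$, which proves the claim.
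\end{proof}

\section{Lower Bounds}\label{sec:lower}

We assume two standard hypotheses for randomized algorithms. ETH implies that 3SAT with $N$ variables and $O(N)$ clauses requires time $2^{\Omega(N)}$ \cite{ipz}. Gap-ETH \cite{dinur} says the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

Our lower bounds apply to extremely weak approximations. Say that an algorithm \emph{succeeds with $s$ variables} if, whenever $\OPT=1$, it outputs with probability $2/3$ a set of size at most $s$ with $R^2>2^{-n}$.

\begin{theorem}\label{thm:lower}
The following hold even for instances with $\lambda_{j+1}=\dots=\lambda_n=1$. Fix any $0<\vartheta<1$.
\begin{enumerate}
\item Under ETH, there is $c>0$ such that, for every fixed $j\ge1$, no algorithm succeeds with $k+k^\vartheta$ variables in time $O(L^{cj})$.
\item Under Gap-ETH, there are $\eps_0,c>0$ such that no algorithm succeeds with $(1+\eps_0)k$ variables in time $2^{cj}\poly(L)$.
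\item Under ETH, for every constant $\rho\ge1$, no algorithm succeeds with $\rho k$ variables in time $2^{j^\vartheta}\poly(L)$.
\end{enumerate}
\end{theorem}

All three parts go through one lemma. Given a rational subspace $V\subseteq\R^n$ and a rational linear functional on it, a \emph{witness} is a vector of $V$ on which the functional is nonzero.

\begin{lemma}\label{lem:embed}
Let $j=\dim V$. One can construct in polynomial time an instance with $\lambda_{j+1}=\dots=\lambda_n=1$, in which $R^2_{Z,T}=1$ if $T$ contains the support of a witness, and $R^2_{Z,T}\le2^{-n}$ otherwise.
\end{lemma}
\begin{proof}
After scaling, the functional is $x\mapsto f^Tx$ with $f\in V$ and $\|f\|\le1$. Let $\Pi=I-P_V$. For $0<\xi\le1$, put $X=\Pi g+\xi Zf$, where $g$ is a standard Gaussian vector independent of $Z$. Then $b=\xi f$ and $C=\Pi+\xi^2ff^T$, so $\Pi\preceq C\preceq I$. For a witness $x$, the variable $x^TX$ is a nonzero multiple of $Z$.

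If $T$ supports no witness, then $f_T$ is orthogonal to the kernel of $\Pi_T$. Hence
\[
R^2_{Z,T}=\max_{\supp x\subseteq T}\frac{(b^Tx)^2}{x^TCx}\le\xi^2f_T^T(\Pi_T)^+f_T ,
\]
with $0/0=0$. The factor multiplying $\xi^2$ has polynomial bit length, uniformly in $T$. So some $\xi$ of polynomial bit length makes the bound at most $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By the lemma, an algorithm that succeeds with $s$ variables distinguishes the case that some witness is $k$-sparse from the case that none is $s$-sparse.

\emph{Part 1.} Under ETH, the textbook reduction shows that Subset Sum with $N$ positive integers of $O(N)$ bits requires time $2^{\Omega(N)}$. As in \cite{pw}, split the instance into $j$ nearly equal groups. Let $A_l$ be the set of subset sums of group $l$, and let $t$ be the target. Let $V$ consist of the vectors
\[
(y_l-hy_0)_{\,1\le l\le j,\ h\in A_l}\qquad\text{with}\qquad y_1+\dots+y_j=ty_0 .
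\]
Since $|A_l|\ge2$, such a vector determines $y$, and $\dim V=j$. Take $y_0$ as the functional.

A witness has at most one zero in each group. So it has at least $k_0=\sum_l|A_l|-j$ nonzero entries, and equality is possible exactly when the Subset Sum instance has a solution. Now repeat every coordinate $R=\lceil k_0^{\vartheta/(1-\vartheta)}\rceil+1$ times, and let $k=Rk_0$. If there is no solution, every witness has at least $k+R>k+k^\vartheta$ nonzero entries. The input length is $L=2^{O(N/j)}\poly(N)$, where the constant in the exponent depends only on $\vartheta$. Time $L^{cj}$ with small $c$ thus contradicts ETH.

\emph{Parts 2 and 3.} We follow the reduction of \cite{abss}. A Label Cover instance is a bipartite graph without isolated vertices, with edge set $E$, and with a map $\pi_e$ from the labels of $u$ to those of $v$ for each edge $e=(u,v)$. Its value is the largest fraction of these maps that one labeling respects. Introduce a real variable $y_{u,h}$ for each vertex and label, and impose
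\[
\sum_hy_{u,h}=y_0\quad\text{for every vertex }u,\qquad \sum_{h:\,\pi_e(h)=h'}y_{u,h}=y_{v,h'}\quad\text{for all }e=(u,v)\text{ and }h'.
\]
Let $V$ be the solution space, with each coordinate $y_{u,h}$ repeated $\deg(u)$ times. The functional is $y_0$, and $j$ is at most the number of vertex-label pairs. If the value is $1$, there is a witness with $k=2|E|$ nonzero entries.

Conversely, a witness gives each vertex $u$ a list of $\ell_u\ge1$ labels, namely those with $y_{u,h}\ne0$. It has $\sum_{(u,v)\in E}(\ell_u+\ell_v)$ nonzero entries. The two lists on each edge contain a consistent pair, so labels chosen at random from the lists satisfy the edge with probability at least $1/(\ell_u\ell_v)$.

If the witness is $(1+\eps_0)k$-sparse, all but $2\eps_0|E|$ edges have $\ell_u=\ell_v=1$, and the value is at least $1-2\eps_0$. Applying this to the clause-variable game of a Gap-ETH formula, where $j=O(N)$, proves Part 2.

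If the witness is $\rho k$-sparse, half of the edges have $\ell_u+\ell_v\le4\rho$, and the value is at least $1/(8\rho^2)$. Moshkovitz and Raz \cite{mr} reduce 3SAT of size $N$ to Label Cover of size $N^{1+o(1)}$, with constant label sets, completeness $1$ and any constant soundness. This proves Part 3.
\end{proof}

Part 1 shows that the exponent in Theorem \ref{thm:exact} must be linear in $j$. Taking $\eps=k^{-1/2}$, it also shows that the factor $(1/\eps)^{O(j)}$ in Theorem \ref{thm:spare} cannot be improved to $g(j)(1/\eps)^{o(j)}$ for any function $g$. Finally, padding the instances of Part 2 with independent variables shows that with $(1+\eps_0)k$ variables, polynomial time cannot handle $\omega(\log n)$ small eigenvalues.

\section{Discussion and Concluding Remarks}

We have shown that a covariance matrix with few near-dependencies admits multiplicative guarantees for every target, however severe those dependencies are. Their number determines the running time, and a small fraction of spare variables raises the number that polynomial time can handle from constant to logarithmic.

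Our results have two limitations. First, we have made no attempt to optimize constants, and we do not claim that the algorithms are practical as stated. Second, our bounds use ordinary eigenvalues, either of $C$ or of the population covariance matrix. They are therefore not comparable with bounds in terms of sparse eigenvalues or the submodularity ratio. It would be interesting to know whether it is enough that every principal submatrix of order $\poly(k,j)$ has at most $j$ small eigenvalues. The low-degree lower bound of \cite{kkmr24} suggests that the order must be at least about $k^2$, already for $j=1$.

\end{document}
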